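# Minimum Spanning Trees and Balanced Dendrograms from Pure Noise: the Threshold for Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selecting features before single linkage clustering is meant to remove noise, but it can also turn noise into structure. In this work we ask how many noise features are needed before some subset of them yields a tree prescribed in advance. The data are $m\sim a\,n\ln n$ features on $n$ individuals, with independent entries from a fixed sub-Gaussian law that is neither constant nor uniform on two points. Distances are Manhattan or Euclidean. Let $T$ be a spanning tree whose degree sequence is shared by $n^{(\chi+o(1))n}$ trees. The probability that some feature subset has $T$ as its unique minimum spanning tree tends to one if $a>\lambda^*\chi$ and to zero if $a<\lambda^*\chi$, where $\lambda^*\approx4.939$. The threshold is attained in randomized polynomial time by keeping about 27% of the features. For a prescribed dendrogram satisfying a balance condition, the threshold is $a=\lambda^*$. For large $a$, one data set yields all spanning trees and all such dendrograms. In contrast, a chain dendrogram requires $\Omega(n^{3/2})$ features when the noise is integer valued.

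**Keywords:** Combinatorial optimization, Feature selection, Single linkage, Minimum spanning tree, Sharp threshold.

## 1 Introduction

Many databases record far more features than individuals, and it is customary to discard most of the features before clustering. In Questier et al. [2002] the features of a hierarchical clustering are chosen by a genetic algorithm, and in Witten and Tibshirani [2010] by a lasso-type penalty. The single linkage dendrogram is determined by a minimum spanning tree (MST), see Gower and Ross [1969]. Building on this fact, Labbé et al. [2023] introduce the Feature Selection Minimum Spanning Tree problem (FSMST), in which $p$ features and a spanning tree are chosen jointly so that the tree is as short as possible.

Once the feature subset is a decision variable, a database has a whole family of MSTs. A selected tree is evidence of structure only if selection could not have produced it from noise. We therefore ask: *how many pure noise features are needed before a prescribed tree, or dendrogram, is obtained from some subset of them?*

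Several related questions have been studied. In Fan et al. [2018] the authors quantify the spurious correlation created by variable selection in regression. In Jin et al. [2017] phase transitions are found for recovering two classes hidden among noise features. In Narayanan et al. [2021] random projections are shown to approximately preserve the MST of data with low doubling dimension.

The mathematically closest work concerns the capacity of the perceptron, which goes back to Cover [1965]. As $\kappa\to\infty$, a vector of $m$ signs can satisfy about $2m/(\pi\kappa^2)$ independent Gaussian inequalities with margin $\kappa$. The upper bound is due to Stojnic [2013], and a matching algorithm is given in Li et al. [2025]. Our constant comes from a Gaussian calculation of the same kind, but those results do not apply here. The $\binom n2$ distances of a feature are functions of only $n$ random variables, and an MST imposes comparisons between distances with no margin at all. We prove that a margin is nevertheless forced on almost every tree edge, for all large feature subsets at once, and that its size is determined by the vertex degrees.

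To our knowledge the question has not been considered before. For the noise model of Section 2, the contributions are the following.

i. The threshold for a prescribed spanning tree is determined up to $o(n\ln n)$ features, for every tree shape and every fixed proportion of selected features.

ii. A randomized polynomial-time procedure is shown to attain this threshold.

iii. The threshold is determined for balanced dendrograms. For integer data, some condition on the shape is shown to be necessary.

iv. It is proved that $O(n\ln n)$ features yield all spanning trees simultaneously, which is the best possible order.

v. On noise with a density and $m$ of order $n\ln n$, the optimal tree of FSMST is shown to be a star.

Section 2 states the problem and the theorems and collects general results. Section 3 proves the lower bound, and Section 4 presents the selection procedure. Dendrograms are treated in Section 5 and FSMST in Section 6. Section 7 concludes.

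## 2 Notation, problem definition, main theorems and general results

Let $V$ be a set of $n$ individuals, $E$ the set of their pairs and $K$ a set of $m$ features. The values $X_v^k$, for $v\in V$ and $k\in K$, are independent copies of a fixed sub-Gaussian variable $\xi$ that is neither constant nor uniform on two points. Normal, uniform and biased binary variables all qualify. Fix $q\in\{1,2\}$. The length of $uv\in E$ according to $S\subseteq K$ is
$$d_S(uv)=\sum_{k\in S}|X_u^k-X_v^k|^q .$$
The case $q=2$ gives the same trees and clusters as the Euclidean distance.

We say that $S$ *produces* a spanning tree $T$ if $T$ is the unique MST for $d_S$. Let
$$H(T)=\ln\frac{(n-2)!}{\prod_{v}(\deg v-1)!}.$$
This is the logarithm of the number of trees with the same degrees as $T$ (Moon [1970]).

Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and
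$$I(\theta)=\varphi(\Phi^{-1}(\theta)),\qquad \lambda(\theta)=\frac{2\theta}{I(\theta)^2},\qquad \lambda^*=\min_{0<\theta<1}\lambda(\theta)\approx4.939 .$$
The minimum is attained at $\theta\approx0.2703$. The same optimization underlies the 27% rule of Kelley [1939].

We write $L=\ln n$. Unless otherwise stated, $m=\lfloor anL\rfloor$ and $p=\lfloor\theta m\rfloor$, with $a>0$ and $\theta\in(0,1)$ fixed. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

**Theorem 1.** *Let $T=T_n$ be spanning trees, chosen independently of the data, with $H(T)/(nL)\to\chi$.*

*i. If $a>\lambda(\theta)\chi$, then w.h.p. some set of $p$ features produces $T$.*

*ii. If $a<\lambda(\theta)\chi$, then w.h.p. no set of $p$ features produces $T$.*

*iii. If $a<\lambda^*\chi$, then w.h.p. no set of features, of any size, produces $T$.*

**Example 1.** A path has $\chi=1$ and a star has $\chi=0$. A path of $n^\beta$ hubs that share the other vertices equally as leaves has $\chi=\beta$. Almost all labelled trees have maximum degree at most $L$, and hence $\chi=1$. Thus the proportion of the $n^{n-2}$ trees that can be produced jumps from $o(1)$ to $1-o(1)$ at $m\sim\lambda^*nL$. If half of the features must be kept, the jump is at $2\pi nL$.

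A *dendrogram* $\mathcal D$ is a rooted binary tree with leaf set $V$, identified with its $n-1$ non-singleton clusters. The numerical merge levels are not prescribed. A set $S$ *produces* $\mathcal D$ if these clusters are exactly the non-singleton components of the graphs $\{e:d_S(e)\le t\}$, $t\in\mathbb R$.

The *rank* of a cluster is the number of edges in a longest downward path from it to a leaf. We call $\mathcal D$ *$B$-balanced* if the sum of the cubes of the ranks is at most $Bn$. For instance, if sibling clusters have sizes within a bounded ratio, then the number of clusters of rank $j$ decays geometrically in $j$, and $B$ is a constant.

**Theorem 2.** *Fix $B$. The three statements of Theorem 1 hold with $\chi=1$ when $T$ is replaced by a prescribed $B$-balanced dendrogram.*

**Theorem 3.** *Fix $\theta$ and $B$. If $a$ is a large enough constant, then w.h.p. every spanning tree and every $B$-balanced dendrogram is produced by some set of $p$ features.*

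The order $nL$ in Theorem 3 is optimal for any data, since $2^m\ge n^{n-2}$ is necessary.

In the proofs, $|\cdot|$ is the Euclidean norm of a vector, and $c,C$ are positive constants that may change from line to line. The inequalities of Bernstein, Hoeffding and McDiarmid, and the symmetrization and contraction principles, can be found in Boucheron et al. [2013].

We use the decomposition of Hoeffding [1948]:
$$|x-y|^q=\mu+g(x)+g(y)+h(x,y),\qquad \mathbb Eg(\xi)=0,\qquad \mathbb Eh(x,\xi)=0\ \text{ for all }x.$$
For $q=2$ we have $h(x,y)=-2(x-\mathbb E\xi)(y-\mathbb E\xi)$. For $q=1$ we have $h(x,y)=-2\int f_t(x)f_t(y)\,dt$, where $f_t(x)=\mathbf 1_{x>t}-\mathbb P(\xi>t)$. In both cases $h$ has positive variance.

The function $g$ is convex, and it is not constant on any open interval meeting the support of $\xi$. Hence $g(\xi)=0$ almost surely would force a support of at most two points, with equal masses. This has been excluded.

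Multiply all distances by a constant so that $h$ has variance one, and let $\sigma^2>0$ be the variance of $g(\xi)$. Associate with feature $k$ the vector $Z^k\in\mathbb R^{V\cup E}$ given by
$$Z^k(v)=g(X_v^k)/\sigma,\qquad Z^k(uv)=h(X_u^k,X_v^k).$$
These vectors are independent copies of a vector $Z$. With $Z_S=\sum_{k\in S}Z^k$,
$$d_S(uv)=|S|\mu+\sigma Z_S(u)+\sigma Z_S(v)+Z_S(uv).\tag{1}$$

**Proposition 1.** *The coordinates of $Z$ are centered and orthonormal. Moreover, $\mathbb E\exp(|\langle y,Z\rangle|/C)\le2$ for every unit vector $y$, where $C$ depends only on $\xi$ and $q$.*

*Proof.* The first claim follows from $\mathbb Eg(\xi)=\mathbb Eh(x,\xi)=0$. The vertex part of $\langle y,Z\rangle$ is controlled by Bernstein's inequality.

For the edge part we use the Hanson–Wright inequality (Rudelson and Vershynin [2013]). If the $\eta_v$ are independent and centered with sub-Gaussian norm at most $b$, then $\sum y_{uv}\eta_u\eta_v$ has sub-exponential norm at most $Cb^2|y|$. This settles $q=2$. For $q=1$, the sub-Gaussian norm of $f_t(\xi)$ is at most $C\min\{1,1/|t|\}$. Its square is integrable, so the triangle inequality finishes the proof. □

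Consequently, if $M\ge n^{1/10}$ and $S$ is a fixed set of at most $M$ features, then with probability $1-O(1/n)$,
$$\|Z_S\|_\infty\le C\sqrt{ML}\qquad\text{and}\qquad \max_j\sum_{k\in S}Z^k(j)^2\le2M.\tag{2}$$
The first bound is Bernstein's inequality. The second is Markov's inequality for a high fixed central moment. The next bound holds for all subsets at once.

**Proposition 2.** *For any $m$, w.h.p. every $S\subseteq K$ and every set $J$ of at most $n$ coordinates satisfy*
$$\sum_{j\in J}|Z_S(j)|\le C(m+nL)\sqrt{|J|}.$$

*Proof.* Consider the unit vectors $y$ with entries $\pm|J|^{-1/2}$ on such a set $J$ and zero elsewhere. There are at most $e^{3nL}$ of them. By Proposition 1, each satisfies $\sum_{k\in K}|\langle y,Z^k\rangle|\le C(m+4nL)$ except with probability $2^me^{-m-4nL}$. □

For an edge $e=uv$ of a spanning tree, let
$$\ell_e=1-\frac{\ln\max\{\deg u,\deg v\}}{L}.$$

**Proposition 3.** *Every spanning tree satisfies $L\sum_{e\in T}\ell_e=H(T)+O(n)$.*

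*Proof.* Root the tree. In $L\sum_e\ell_e$, replace each maximum by the degree of the parent. This changes the sum by at most $\sum_v\ln\deg v\le2n$ and gives $nL-\sum_v(\deg v-1)\ln\deg v+O(L)$. Stirling's formula yields the claim. □

The last general result says that choosing features according to a weighted tree length moves the mean of $Z$ in the direction of the weights, and in essentially no other direction.

**Proposition 4.** *Fix $\delta\in(0,1)$ and a function $\psi$ that is bounded together with its first three derivatives. Let $w$ be a unit vector supported on the edges of a forest of maximum degree at most $n^{1-\delta}$, with $\|w\|_\infty=O(n^{-1/2})$. Put $A=\langle w,Z\rangle$. Then, uniformly in $w$, the variable $A$ converges in law to $G$, and*
$$\big|\mathbb E[\psi(A)Z]-\mathbb E[\psi'(G)]\,w\big|\to0,\qquad \max_j\big|\mathbb E[\psi(A)Z(j)^2]-\mathbb E\psi(G)\big|\to0.$$

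*Proof.* Root the forest and repeatedly cut off a minimal rooted subtree with at least $n^{\delta/2}$ vertices. At most $n^{1-\delta/2}$ edges are deleted, and every component then has $O(n^{1-\delta/2})$ vertices. This changes $w$ by $o(1)$ and $\psi(A)$ by $o(1)$ in mean square. By Bessel's inequality, it suffices to treat the modified vector.

Now $A=\sum_iA_i$ is a sum of independent variables, one for each component, where isolated vertices count as components. Their variances satisfy $\sum s_i^2\to1$ and $\max s_i\to0$. By Proposition 1, $\mathbb E|A_i|^r\le C_rs_i^r$. Lyapunov's theorem gives the convergence in law. Deleting at most two terms $A_i$ makes $A$ independent of $Z(j)$, which gives the last assertion.

For the remaining assertion, first let $j$ be a vertex or a pair inside component $i$. Put $A'=A-A_i$ and $R=\psi(A)-\psi(A')-\psi'(A')A_i$. Then
$$\mathbb E[\psi(A)Z(j)]=\mathbb E[\psi'(A')]\,w_j+\mathbb E[RZ(j)],$$
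and $\mathbb E\psi'(A')\to\mathbb E\psi'(G)$. By Bessel's inequality, the squares of the last terms sum, over these $j$, to at most $\mathbb ER^2\le Cs_i^4$.

Next let $j=uv$ join components $i\ne l$. Put $A'=A-A_i-A_l$ and
$$R=\psi(A)-\psi(A'+A_i)-\psi(A'+A_l)+\psi(A')-\psi''(A')A_iA_l.$$
The three middle terms are orthogonal to $Z(uv)$, because none of them depends on both $X_u$ and $X_v$. So is the last term, because $\mathbb E[A_i\mid X_u]=0$. Hence the squares of $\mathbb E[\psi(A)Z(j)]$ sum, over these $j$, to at most $\mathbb ER^2\le Cs_i^2s_l^2(s_i^2+s_l^2)$.

All these errors add up to $O(\max s_i^2)=o(1)$. □

## 3 Lower bound on the number of features

Every large set of pairs contains a short one. We need this fact with a failure probability much smaller than $2^{-m}$. Let $\Omega$ be the event that $|Z^k(e)|\le L^2$ for all $k$ and $e$. It holds w.h.p.

**Proposition 5.** *Fix $0<\gamma<\beta<1$ and $\varepsilon>0$. Let $S\subseteq K$ and $F\subseteq E$ be fixed sets with $s=|S|\ge\varepsilon m$ and $|F|\ge n^{1+\beta}$. For some $c>0$ and all large $n$,*
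$$\mathbb P\big(\Omega\text{ holds and }Z_S(e)>-\sqrt{2\gamma sL}\text{ for all }e\in F\big)\le\exp(-n^{1+c}).$$

*Proof.* Let $t=\sqrt{2\gamma L}+3$ and $\psi(x)=1/(1+e^{L(x+t)})$. Then $|\psi'|\le L\psi$ and $|\psi''|\le L^2\psi$. Put
$$\Psi=\sum_{e\in F}\psi\big(Z_S(e)/\sqrt s\big).$$
On the event in the statement, $\Psi\le n^2n^{-3}<1$.

Since $t=o(s^{1/6})$, Cramér's moderate deviation theorem (Petrov [1975]) gives
$$\mathbb P(Z_S(e)\le-t\sqrt s)\sim\Phi(-t)=n^{-\gamma+o(1)}.$$
Hence $\mathbb E\Psi\ge2n^{1+\kappa}$, where $\kappa=(\beta-\gamma)/2$.

Number the features of $S$ from $1$ to $s$, and let $\Psi_k$ be the expectation of $\Psi$ given the first $k$ of them. Given the first $k-1$, we can write
$$\Psi_k=\sum_{e\in F} f_e(Z^k(e)),\qquad \Psi_{k-1}=\sum_{e\in F}P_e,\qquad P_e=\mathbb Ef_e(Z(e))\le1.$$
Here $|f_e'|\le bf_e$ and $|f_e''|\le b^2f_e$, with $b=L/\sqrt s$. Thus $e^{-b|x|}\le f_e(x)/f_e(0)\le e^{b|x|}$, which implies $f_e(0)\le2P_e$.

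The remainder $r_e(x)=f_e(x)-f_e(0)-f_e'(0)x$ is therefore at most $P_eb^2x^2e^{b|x|}$ in absolute value. Its truncation $\tilde r_e(x)=r_e(x)\mathbf 1_{|x|\le L^2}$ satisfies
$$|\tilde r_e|\le2P_eL^6/s,\qquad \mathbb E|(r_e-\tilde r_e)(Z(e))|\le P_e/s^2.$$

If $\Psi_{k-1}<n^{1+\kappa}$, put $Y_k=0$. Otherwise put
$$Y_k=\sum_e\frac{f_e'(0)}{\Psi_{k-1}}Z^k(e)+\sum_e\frac{\tilde r_e(Z^k(e))-\mathbb E\tilde r_e(Z(e))}{\Psi_{k-1}}.$$
In this second case, $\Psi_k\ge\Psi_{k-1}(1-|Y_k|-s^{-2})$ on $\Omega$.

The coefficient vector of the first sum has norm at most $2b/\sqrt{\Psi_{k-1}}\le CLn^{-1-\kappa/2}$. Changing $X_v^k$ changes the second sum by at most $4L^6\nu_v/s$, where $\nu_v=\sum_{e\ni v}P_e/\Psi_{k-1}$. Since $\nu_v\le n^{-\kappa}$ and $\sum\nu_v=2$, McDiarmid's inequality bounds the sub-Gaussian norm of that sum by $CL^6n^{-1-\kappa/2}$.

Together with Proposition 1, these bounds show that the conditional expectation of $\exp(n^{1+\kappa/3}|Y_k|)$ is at most 2. Therefore
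$$\mathbb P\Big(\sum_k|Y_k|\ge\tfrac14\Big)\le2^s\exp(-n^{1+\kappa/3}/4).$$
If $\Omega$ holds and $\sum|Y_k|<1/4$, induction gives $\Psi_k\ge\Psi_0/2\ge n^{1+\kappa}$ for all $k$. In particular $\Psi\ge1$. □

The following proposition turns this estimate into a necessary condition.

**Proposition 6.** *Fix $\chi,\varepsilon>0$. Let $\mathcal T$ be a fixed family of $e^{O(n)}$ spanning trees, each with $H(T)\ge(\chi-o(1))nL$. W.h.p., every $S$ with $\theta_S=|S|/m\ge\varepsilon$ that has an MST in $\mathcal T$ satisfies*
$$\sqrt{2\theta_S\chi/a}\le I(\theta_S)+\varepsilon.$$

*Proof.* Fix a small $\delta>0$, and let $\gamma$ range over the positive multiples of $\delta$ not exceeding $1-3\delta$.

*Step 1: almost all tree edges have a margin.* For $T\in\mathcal T$ and a set $W$ of $\lceil n^{\gamma+2\delta}\rceil$ vertices, root $T$ at a centroid of $W$. The subtree of each non-root vertex then contains at most half of $W$. For a set $U\subseteq V\setminus W$ of non-root vertices, let
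$$F(T,W,U)=\{uw:\ u\in U,\ w\in W,\ w\text{ is not a descendant of }u\}.$$
If $|U|\ge2n^{1-\delta}$, this set has at least $n^{1+\gamma+\delta}$ pairs. There are $e^{O(nL)}$ choices of $(\gamma,S,T,W,U)$. By Proposition 5, w.h.p. in each of them $F(T,W,U)$ contains a pair with $Z_S(uw)\le-\sqrt{2\gamma|S|L}$.

Now suppose that $T$ is an MST for $d_S$. Let $W$ consist of the vertices with the smallest values $Z_S(v)$. Let $U$ consist of the vertices $u\notin W$ that have a parent $v\notin W$ with $Z_S(uv)>-\sqrt{2\gamma|S|L}$.

For $uw\in F(T,W,U)$, the tree path from $u$ to $w$ uses $uv$. Hence $d_S(uw)\ge d_S(uv)$, and (1) together with $Z_S(w)\le Z_S(v)$ gives $Z_S(uw)\ge Z_S(uv)$. It follows that $|U|<2n^{1-\delta}$. Moreover, at most $|W|n^{1-\gamma-3\delta}\le2n^{1-\delta}$ edges with $\ell_e\ge\gamma+3\delta$ meet $W$.

Put $y_e=\sqrt{(\ell_e-4\delta)_+}$ for $e\in T$, and let $y$ vanish elsewhere. For each edge with $y_e>0$, use the largest $\gamma\le\ell_e-3\delta$. We obtain
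$$Z_S(e)\le-y_e\sqrt{2|S|L}$$
for all but $O(n^{1-\delta})$ of these edges.

*Step 2: summing the margins.* By Proposition 3, $|y|^2\ge(\chi-5\delta)n$. Let $w=-y/|y|$. By Proposition 2 the exceptional edges contribute $o(m)$, so
$$\langle w,Z_S\rangle\ge|y|\sqrt{2|S|L}-o(m)\ge m\sqrt{2\theta_S(\chi-5\delta)/a}-o(m).\tag{3}$$

*Step 3: the most that selection can achieve.* For every real $z$,
$$\langle w,Z_S\rangle\le z|S|+\sum_{k\in K}(\langle w,Z^k\rangle-z)_+.$$
The vector $w$ depends only on $T$ and satisfies the hypotheses of Proposition 4. By that proposition and Bernstein's inequality, the last sum is at most $m(\mathbb E(G-z)_++\delta)$, except with probability $e^{-cm}$. This allows a union bound over $\mathcal T$.

We have $\inf_z\{z\theta+\mathbb E(G-z)_+\}=I(\theta)$. By compactness, finitely many values of $z$ attain this infimum within $\delta$ for all $\theta\in[0,1]$. Thus w.h.p. $\langle w,Z_S\rangle\le m(I(\theta_S)+2\delta)$ for all $S$ and $T$. Compare with (3) and take $\delta$ small. □

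*Proof of Theorem 1, parts ii and iii.* The inequality $a<\lambda(\theta)\chi$ means that $\sqrt{2\theta\chi/a}>I(\theta)$. So part ii follows from Proposition 6.

If $a<\lambda^*\chi$, then $\sqrt{2\theta\chi/a}-I(\theta)\ge c\sqrt\theta$ for all $\theta$. For small $\varepsilon$, Proposition 6 therefore excludes all sets with $|S|\ge\varepsilon m$.

There are at most $(e/\varepsilon)^{\varepsilon m}$ smaller sets. By symmetry, each produces $T$ with probability at most
$$\frac{|\mathrm{Aut}\,T|}{n!}\le\frac{n\prod_v(\deg v)!}{n!}=e^{-H(T)+O(n)}.$$
For small $\varepsilon$, a union bound completes the proof. □

## 4 Selection procedure

Most features will be selected by independent biased coin flips. A small reserve of features then corrects the constraints that remain violated.

### 4.1 Corrections from a reserve of features

The constants of this subsection depend only on $\xi$ and $q$. The first result applies the small-ball method of Mendelson [2015], in the way it is used for random polytopes in Guédon et al. [2022].

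**Proposition 7.** *Consider $M\ge n^{1/10}$ disjoint pairs of features. With probability $1-O(1/n)$, for every $b\in\mathbb R^{V\cup E}$ with $|b|\le c_0M$ there is a set $S$, containing one feature of each pair, such that $\|Z_S-b\|_\infty\le C_0\sqrt{ML}$.*

*Proof.* Let $Y^k=(Z^{2k}-Z^{2k-1})/2$ and $f(t)=\min\{|t|,1\}$. By Proposition 1 and the Paley–Zygmund inequality, there is $c_0>0$ with $\mathbb Ef(\langle y,Y^k\rangle)\ge3c_0$ for every unit vector $y$.

Restrict attention to unit vectors with $\|y\|_1\le\eta\sqrt{M/L}$. For a small constant $\eta$, symmetrization and contraction give
$$\mathbb E\sup_y\sum_k\big(\mathbb Ef(\langle y,Y^k\rangle)-f(\langle y,Y^k\rangle)\big)\le2\eta\sqrt{M/L}\;\mathbb E\Big\|\sum_kY^k\Big\|_\infty\le c_0M.$$
By McDiarmid's inequality, the supremum is at most $2c_0M$ except with probability $e^{-cM}$. In that case every unit vector satisfies
$$\sum_k|\langle y,Y^k\rangle|+(c_0/\eta)\sqrt{ML}\,\|y\|_1\ge c_0M,$$
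since the second term suffices outside the restricted class.

The left side is the support function of the sum of the zonotope $\sum_k[-Y^k,Y^k]$ and a cube. That sum therefore contains the ball of radius $c_0M$. Hence there is $t\in[-1,1]^M$ with
$$\Big\|\sum_k t_kY^k-b\Big\|_\infty\le C\sqrt{ML}.$$
Round each $t_k$ independently to a sign with mean $t_k$. By (2) and Hoeffding's inequality, this adds an error $O(\sqrt{ML})$ with probability $1-O(1/n)$. The signs define a set $S$ with $Z_S=\sum_k\pm Y^k+\frac12\sum_{k\le2M}Z^k$, and the last sum is bounded by (2). □

Greater accuracy on a few coordinates is obtained from blocks of decreasing size, a device used for the perceptron by Kim and Roche [1998]. For $2n^{1/10}+2\le M\le n^2$, a *reserve of size $M$* consists of disjoint blocks of $M_i=\lfloor2^{-i}M\rfloor$ pairs of features, one for each $i\ge1$ with $M_i\ge n^{1/10}$. Write $M'=\sum M_i\le M$.

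**Proposition 8.** *W.h.p., for every $b$ with $|b|\le c_1M$ and every ordering of the coordinates, there is a set $S$ of $M'$ features of the reserve such that, for every $r$, the $r$-th coordinate of $Z_S-b$ has absolute value at most*
$$C\min\Big\{\sqrt{ML},\ L\sqrt{r+n^{1/10}}\Big\}.$$

*Proof.* Proposition 7 holds w.h.p. for all $O(L)$ blocks. Let $c_1=c_0/3$ and $s_i=\lfloor c_0^2M_i/(3C_0^2L)\rfloor$.

Use block 1 with target $b$. For $i\ge2$, the target of block $i$ is minus the current error on the first $s_i$ coordinates, and zero elsewhere. By induction, these errors are at most $C_0\sqrt{M_{i-1}L}\le C_0\sqrt{3M_iL}$. So the target has norm at most $c_0M_i$, as required.

Suppose that block $i$ is the last one to target coordinate $r$. The final error of that coordinate is at most $\sum_{l\ge i}C_0\sqrt{M_lL}\le C\sqrt{M_iL}$. Either $r>s_{i+1}$, and then $M_i\le CrL$, or block $i$ is the last block, and then $M_i\le Cn^{1/10}$. □

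### 4.2 Attaining the threshold

**Proposition 9.** *Under the hypotheses of Theorem 1.i there are $\zeta,C>0$ such that, with $\tau=(1+\zeta)\sqrt{2pL}$, the following holds for every small enough fixed $\rho>0$. Prescribe an ordering $e_1,\dots,e_{n-1}$ of the edges of $T$ and offsets $r_e\in[0,\rho]$. Then w.h.p. some set $S$ of $p$ features satisfies*
$$d_S(e)-p\mu\ge-(1+2\rho)\tau,\qquad e\notin T,\tag{4}$$
$$\big|d_S(e_i)-p\mu+(1+3\rho+r_{e_i})\tau\big|\le\min\Big\{\rho^4\tau,\ CL\sqrt{i+n^{1/10}}\Big\},\qquad 1\le i<n.\tag{5}$$

*Proof.* Constants do not depend on $\rho$, and $n$ is large in terms of $\rho$. Note that $\tau\sqrt n=\Theta(m)$.

The indicator of the upper $\theta$-tail of $G$ has mean $\theta$, and its covariance with $G$ is $I(\theta)>\sqrt{2\theta\chi/a}$. By smoothing it, we obtain $\zeta>0$ and a function $\psi:\mathbb R\to[\zeta,1-\zeta]$ with three bounded derivatives such that
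$$\mathbb E\psi(G)=\theta,\qquad \kappa:=\mathbb E\psi'(G)=\mathbb E[G\psi(G)]>(1+2\zeta)\sqrt{2\theta\chi/a}.$$

*Step 1: the target.* Put $x_v=\sqrt{1-\ln(\deg v)/L}$, and put $y_{uv}=x_u+x_v-1$ for every pair. Define $b\in\mathbb R^{V\cup E}$ by
$$b(v)=-\tau(1-x_v)/\sigma,\qquad b(e)=-\tau(y_e+3\rho+r_e)\ \ (e\in T),\qquad b(e)=0\ \ (e\notin T).$$
The vertex targets bring individuals of high degree closer to all the others. If they are met exactly, (1) becomes
$$d_S(e)-p\mu=-\tau+\tau y_e+Z_S(e).\tag{6}$$

Let $b^0(e)=-\tau\sqrt{\ell_e}$ on the tree edges with $\ell_e\ge\rho^2$, and let $b^0$ vanish elsewhere. If $|b^0|<\rho\tau\sqrt n$, redefine $b^0=0$. Put $b^1=b-b^0$.

Root $T$. An edge $e$ with child $u$ satisfies $0\le\sqrt{\ell_e}-y_e\le1-x_u$. Also $\sum_v(1-x_v)^2\le\sum_v(1-x_v^2)\le2n/L$. With Proposition 3, these facts give
$$|b^1|\le C\rho m,\qquad |b^0|\le(1+\zeta)\big(\sqrt{2\theta\chi/a}+o(1)\big)m.$$

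*Step 2: coin flips.* Let $m_2=\lceil\rho^9m\rceil$, $m_1=m-m_2$ and $s=|b^0|/(\kappa m_1)$. For small $\rho$ we have $s\le1$. Define
$$\pi(Z)=(1-s)\theta+s\,\psi\big(\langle b^0,Z\rangle/|b^0|\big)+\mathrm{clip}\big(\langle b^1,Z\rangle/m_1\big)\in[0,1].$$
Here clip is the projection onto $[-\zeta,\zeta]$, and the middle term is absent if $b^0=0$. Put each feature $k\le m_1$ into $S_1$ independently with probability $\pi(Z^k)$.

Since $|t-\mathrm{clip}(t)|\le|t|^{10}/\zeta^9$, Proposition 1 shows that clipping changes the last term by $O(\rho^{10})$ in root mean square. Proposition 4 applies to $b^0/|b^0|$ with $\delta=\rho^2$. Together with Bessel's inequality, it yields
$$|m_1\mathbb E[\pi Z]-b|\le C\rho^{10}m,\qquad|\mathbb E\pi-\theta|\le C\rho^{10},\qquad\max_j\mathbb E[\pi Z(j)^2]\le\theta+C\rho.\tag{7}$$

*Step 3: few pairs are too short.* Let $N=Z_{S_1}-m_1\mathbb E[\pi Z]$. By (7), each coordinate of $N$ is a sum of $m_1$ independent centered sub-exponential variables with total variance at most $(1+\zeta)p$. Bernstein's inequality gives
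$$\mathbb P(\pm N(j)>t\tau)\le n^{-t^2},\qquad 0\le t\le2.$$
In particular, $\|N\|_\infty\le2\tau$ w.h.p.

Let $J$ be the set of pairs $e\notin T$ with $N(e)<-\tau(y_e+\rho)$. We claim that
$$(y_{uv}+\rho)_+^2\ge x_u^2+x_v^2-1+\rho^2/4.$$
For $y_{uv}\ge0$ this follows from the identity $y_{uv}^2=x_u^2+x_v^2-1+2(1-x_u)(1-x_v)$. For $y_{uv}<0$, use $x_u^2+x_v^2-1\le y_{uv}$ and distinguish whether or not $y_{uv}\ge-\rho/2$.

Since $\sum_vn^{-x_v^2}=\sum_v\deg v/n<2$, the claim gives
$$\mathbb E|J|\le\sum_{e\in E}n^{-(y_e+\rho)_+^2}\le4n^{1-\rho^2/4}.$$

*Step 4: correction.* Among the last $m_2$ features, set aside a reserve of size $M=\lfloor\theta(1-\theta)m_2/4\rfloor$. By (7), w.h.p. $p-|S_1|=(\theta+O(\rho))m_2$. We can therefore let $S_2$ consist of the first $p-|S_1|-M'$ of these $m_2$ features that lie outside the reserve. Their values are independent of $S_1$, so (2) gives $\|Z_{S_2}\|_\infty\le C\rho^{9/2}\tau$ w.h.p.

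Let $b^2$ equal $-N-Z_{S_2}$ on the coordinates in $V\cup T$, equal $3\tau$ on $J$, and vanish elsewhere. Its expected squared norm is $O(nm+\tau^2\mathbb E|J|)=o(m^2)$. So w.h.p. the vector
$$b'=b-m_1\mathbb E[\pi Z]+b^2$$
has norm at most $C\rho^{10}m\le c_1M$.

Order the coordinates so that $e_i$ and its two ends are among the first $3i$. Apply Proposition 8 to $b'$, obtaining a set $S_3$ with error $R=Z_{S_3}-b'$, where $\|R\|_\infty\le C\rho^{9/2}\tau$. The set $S=S_1\cup S_2\cup S_3$ has $p$ elements, and
$$Z_S=b+N+Z_{S_2}+b^2+R.$$
On $V\cup T$ this equals $b+R$. For a pair $e\notin T$ we have $N(e)+b^2(e)\ge-\tau(y_e+\rho)$, whether or not $e\in J$. Substituting in (6), and allowing for the errors $R$ and $Z_{S_2}$, gives (4) and (5). □

*Proof of Theorem 1, part i.* By (4) and (5), every edge of $T$ is shorter than every other pair. □

**Remark 1.** Suppose that $g$ and $h$ can be evaluated. The procedure then consists of one coin flip per feature, followed by $O(\ln n)$ linear programs with randomized rounding. It thus runs in polynomial time for every $a$ above the threshold.

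## 5 Dendrograms and simultaneous results

*Proof of Theorem 2.* Draw $\mathcal D$ in the plane, and let $T$ be the path through its leaves from left to right. This path has $\chi=1$. Give each edge of $T$ the rank of the smallest cluster containing it.

Suppose that the lengths of the path edges increase strictly with rank, and that all other pairs are longer. The path edges that leave a cluster have greater rank than those inside it. So every cluster is a component of some graph $\{e:d_S(e)\le t\}$. There are no other non-singleton components, because a laminar family has at most $n-1$ non-singleton members. Hence $S$ produces $\mathcal D$.

To obtain such lengths, order the path edges by decreasing rank. An edge of rank $j$ has index at most $Bn/j^3$, and $j\le(Bn)^{1/3}$. Its error in (5) is thus at most $\varepsilon_j\tau$, where
$$\varepsilon_j=\min\{\rho^4,Cj^{-3/2}\}+Cn^{-9/20}.$$
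Summing over the possible ranks gives $\sum_j\varepsilon_j\le C\rho^{4/3}+o(1)\le\rho/3$.

Give each edge of rank $j$ the offset $3\sum_{i\ge j}\varepsilon_i\in[0,\rho]$. The offsets of ranks $j<j'$ differ by at least $3\varepsilon_j>\varepsilon_j+\varepsilon_{j'}$. Proposition 9 now proves part i.

Conversely, if $S$ produces $\mathcal D$, then any MST has exactly one edge between the two children of each cluster. Let $\mathcal T$ be the family of trees with this property. A cluster of rank $j$ has at most $2^j$ elements, so $|\mathcal T|\le4^{Bn}$.

In such a tree, the edges at a vertex $v$ have distinct ranks, whose sum is at least $(\deg v)^2/2$. Hence $\sum_v(\deg v)^2\le4Bn$, and $H(T)=nL-O(n)$ throughout $\mathcal T$. Proposition 6 therefore applies with $\chi=1$.

Finally, $\mathcal D$ has at most $2^n$ automorphisms, so a fixed $S$ produces it with probability at most $2^n/n!$. Parts ii and iii follow as for Theorem 1. □

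*Proof of Theorem 3.* In this proof constants do not depend on $a$. Take a reserve of size $M=\lfloor\theta(1-\theta)m/4\rfloor$ and a fixed set $S_2$ of $p-M'$ other features. W.h.p. Proposition 8 holds, and (2) holds for $S_2$. The rest of the argument is deterministic.

Let $t=C_2\sqrt{mL}$ for a large constant $C_2$. Take any tree $T$, any ordering of its edges and any offsets $r_e\in[0,1]$. Define
$$b(v)=-Z_{S_2}(v),\qquad b(e)=-Z_{S_2}(e)-(1+r_e)t\ \ (e\in T),$$
and $b=0$ elsewhere. Then $|b|\le C\sqrt{nmL}\le c_1M$ for large $a$.

Order the coordinates as in Proposition 9, and complete $S_2$ to a set $S$ by Proposition 8. Every pair outside $T$ has length at least $p\mu-t/3$. The $i$-th tree edge $e$ has length $p\mu-(1+r_e)t$, up to an error of at most $\min\{t/3,\,CL\sqrt{i+n^{1/10}}\}$. So $S$ produces $T$.

For a $B$-balanced dendrogram, choose the path and the offsets as in the previous proof, now with $\varepsilon_j=Ca^{-1/2}(j^{-3/2}+n^{-9/20})$. These offsets are at most 1 for large $a$. □

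The balance condition cannot simply be removed. Call a dendrogram a *chain* if its $n-1$ clusters are nested.

**Proposition 10.** *If $\xi$ is integer valued, there is $c>0$ such that, for $m\le cn^{3/2}$, w.h.p. no set of features produces any chain.*

*Proof.* Suppose that $S$ produces a chain. Root an MST at a vertex $v_0$ minimizing $Z_S(v)$, and put $d_0=|S|\mu+\sigma Z_S(v_0)$. If $u$ has parent $v$, then $d_S(uv)\le d_S(uv_0)$ and $Z_S(v)\ge Z_S(v_0)$. By (1),
$$|d_S(uv)-d_0|\le\sigma|Z_S(u)|+|Z_S(uv)|+|Z_S(uv_0)|.$$
The $n-1$ edge lengths are distinct multiples of a constant, so the left sides sum to $\Omega(n^2)$. By Proposition 2, the right sides sum to $O((m+nL)\sqrt n)$. This is a contradiction for small $c$. □

## 6 What FSMST finds in noise

The previous sections describe the trees available to an arbitrary selection rule. The rule of minimum total length chooses a very particular one.

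**Proposition 11.** *Suppose that $\xi$ has a density. For any fixed $a$ and $\theta$, w.h.p. every pair $(S,T)$ minimizing $\sum_{e\in T}d_S(e)$ subject to $|S|=p$ has a star as its tree.*

*Proof.* Let $S_v$ consist of the $p$ features with the smallest values $Z^k(v)$, and let $z_v$ be the largest of these values. The law of $Z(v)$ is centered, and it has no atoms by the properties of $g$ in Section 2. By Hoeffding's inequality, w.h.p. the empirical laws of the values $Z^k(v)$ converge to it uniformly in $v$. With (2), this gives $Z_{S_v}(v)\le-cm$ for all $v$.

By (1) and Proposition 2, the objective value of any pair $(S,T)$ is
$$(n-1)p\mu+\sigma\sum_u(\deg u-1)Z_S(u)+O(m\sqrt n).$$
Let $(S,T)$ be optimal and let $v$ minimize $Z_S(v)$. Comparison with $S_v$ and the star centered at $v$ gives
$$\sum_{k\in S\triangle S_v}|Z^k(v)-z_v|=Z_S(v)-Z_{S_v}(v)=o(m).$$
Since the limit law has no atoms, $|S\triangle S_v|=o(m)$.

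Given the values of individual $v$, each $Z_{S_v}(j)$ with $j\ne v$ is a sum of independent centered variables. By the Marcinkiewicz–Zygmund inequality, its $r$-th absolute moment is $O(m^{r/2})$ for every fixed $r$. Hence w.h.p. $Z_{S_v}(j)=o(m)$ for all $v$ and all $j\ne v$. By (2) and the Cauchy–Schwarz inequality, also $Z_S(j)=o(m)$ for $j\ne v$.

On the other hand, $Z_S(v)\le-cm+o(m)$. By (1), the edges at $v$ are shorter than all other pairs. □

## 7 Conclusions

For the noise model considered here, the number of features needed to produce a prescribed spanning tree $T$ is $\lambda^*H(T)+o(n\ln n)$, with $\lambda^*\approx4.939$. To this order it depends on the tree only through its degrees, and it does not depend on the noise law. For a balanced dendrogram the threshold is $\lambda^*n\ln n$. Beyond that point, the existence of a feature subset that exactly reproduces an expected balanced hierarchy is not evidence for that hierarchy. The results are asymptotic, and we have not estimated the speed of convergence.

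Three questions remain open: the best constant in Theorem 3, the threshold for unbalanced dendrograms with continuous data, and the thresholds for complete and average linkage.
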